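# The zero-field ferromagnet bounds the cost of simulating autologistic models with arbitrary fields and signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation is the expensive step in Bayesian inference for autologistic models, and experiments of Liang and Cheon suggest that it is most expensive when the external field vanishes. We prove a quantitative form of this on every finite graph. Let $T_0$ be the relaxation time of the Gibbs sampler for a zero-field ferromagnet on $n$ sites, whose interactions sum to at most $D$ at each site, and let $0<\varepsilon\le1$. Every autologistic model whose interactions are smaller in absolute value by a factor of at least $1+\varepsilon$ has relaxation time at most $(e^DnT_0)^\kappa$, where $\kappa=O(\varepsilon^{-5}(1+D)\log^7n)$. The signs of the interactions and the site-dependent fields are arbitrary. Hence, on any family of graphs of bounded degree, the threshold for quasi-polynomial mixing under all fields and signs equals that of the zero-field ferromagnet. For attractive models, a bound of the same form holds for perfect sampling.

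## 1. Introduction

An autologistic model [1] on a set $V$ of $n\ge2$ sites is a distribution

$$\mu(x)=\frac1{Z(a,b)}\exp\Big\{\sum_{i}a_ix_i+\sum_{\{i,j\}}b_{ij}x_ix_j\Big\},\qquad x\in\{-1,+1\}^V, \tag{1}$$

with field $a$ and interactions $b$. Since $Z(a,b)$ is intractable, inference relies on simulating from (1). The auxiliary variable algorithms [2, 3] need perfect samples [4], and the dynamically weighted importance sampler of Liang and Cheon [5] uses runs of the Gibbs sampler instead. The cost of simulation over the whole parameter space therefore determines what can be computed.

Liang and Cheon remarked that, at a given interaction strength, their perfect sampler was usually slower at zero field than at a nonzero field. This raises a general question. Does the simplest model on a graph, the ferromagnet with $a=0$, control the cost of all the others? The others are much richer. Covariates, boundary conditions and observed data all produce fields of both signs. The normalizing constant of a zero-field ferromagnet can always be approximated in polynomial time [6], but the problem is #BIS-hard with fields of both signs [7] and NP-hard with negative interactions [8].

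Earlier bounds that hold for all fields are mainly of two kinds.

- **Bounds from the graph.** Mossel and Sly [9] proved rapid mixing of ferromagnets below the tree uniqueness threshold for the maximum degree. Berger, Kenyon, Mossel and Peres [10] gave a bound exponential in the cutwidth. On a given graph, either criterion can fail while the zero-field sampler is fast.

- **Bounds from the zero-field susceptibility.** Ding, Song and Sun [11] proved that the influence of a boundary in a ferromagnet is largest at zero field. Using this, Bauerschmidt and Dagallier [12] obtained a log-Sobolev inequality for all fields, with a constant exponential in the integral of the zero-field susceptibility over inverse temperatures. See [13] for a recent critical estimate. Such bounds are stretched exponential or worse when the susceptibility is a power of $n$ over an interval of temperatures. This can happen even when mixing is polynomial, as on trees at low temperature.

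Results for random fields, such as [14], concern typical fields rather than all fields. Exact monotonicity of the zero-field relaxation time in the interactions has been proved for cycles and complete graphs [15, 16].

In this paper, we bound the relaxation time of every model (1) by that of a zero-field ferromagnet on the same graph, with no assumption on geometry or decay of correlations. The comparison has two losses: the ferromagnet must have interactions larger by a factor $1+\varepsilon$, and the bound has an exponent polylogarithmic in $n$. Some loss is necessary, since a site-dependent field can slow the sampler down (Section 4.2).

The proof conditions the given model on random clusters drawn from the ferromagnet, independently of the model's own spins. These clusters are built from only a fraction $1-\eta$ of each interaction. The unused fraction lets us show that conditioning on a whole cluster costs little. If at some stage no such conditioning makes progress, we obtain a slowly relaxing function for the ferromagnet. Controlling variance under conditioning follows the method of spectral independence [17, 18]. The obstruction is a probabilistic analogue of the brambles of Seymour and Thomas [19].

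Section 2 develops the correlation and cluster estimates. Section 3 states and proves the comparison theorem. Section 4 applies it to the simulation of autologistic models, and Section 5 discusses what remains open. Two inequalities are proved in the Appendix.

## 2. Contracted correlations and random clusters

For a model $\mu$ on a set $U$, let

$$\mathcal E(f)=\sum_{i\in U}E\,\mathrm{Var}(f\mid x_{U\setminus\{i\}}),\qquad T(\mu)=\sup_f\frac{\mathrm{Var}f}{\mathcal E(f)},$$

where the supremum is over nonconstant $f$. Thus $T(\mu)\ge1$ is the relaxation time of the Gibbs sampler that updates each site at rate one. We use the Griffiths and FKG inequalities freely [20].

Fix interactions $B_{ij}\ge0$ on $V$ and a number $0<\varepsilon\le1$. Put

$$D=\max_i\sum_jB_{ij},\qquad J=B/(1+\varepsilon).$$

Let $T_0$ be the relaxation time of the model with $a=0$ and $b=B$.

### 2.1. Contracted correlations

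**Definition 2.1** For $U\subseteq V$, let $\mathcal M(U)$ be the class of models on $U$ with $|b_{ij}|\le J_{ij}$ and arbitrary real fields. Let $t(U)=\sup_{\mu\in\mathcal M(U)}T(\mu)$, with $t(\emptyset)=1$.

The interaction term of such a model oscillates by at most $D|U|$. Comparison with a product measure [21] therefore gives

$$t(U)\le e^{D|U|}. \tag{2}$$

For $\mu\in\mathcal M(U)$, a nonconstant $f$ and $S\subseteq U$, put

$$\ell(S)=\mathrm{Var}(E[f\mid x_S])/\mathrm{Var}f.$$

Conditioning on $x_S$ gives a member of $\mathcal M(U\setminus S)$, so

$$(1-\ell(S))\,\mathrm{Var}f\le t(U\setminus S)\,\mathcal E(f). \tag{3}$$

**Definition 2.2** Let $A\ge0$ be interactions on $U$, and let $S,R\subseteq U$ be nonempty. In the zero-field model with interactions $A$, condition the spins to be constant on $S$ and constant on $R$. The *contracted correlation* $c^A_U(S,R)$ is the correlation of the two common values. The *tension* is $\tau^A_U(S,R)=\operatorname{artanh}c^A_U(S,R)$.

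If $S$ and $R$ intersect, then $c=1$ and $\tau=\infty$. Otherwise $e^{-2\tau}$ is the ratio of the probability that $x_S\equiv+1,\ x_R\equiv-1$ to the probability that $x_{S\cup R}\equiv+1$. Both $c$ and $\tau$ are increasing in $A$, $U$, $S$ and $R$.

**Lemma 2.1** On any finite set of sites, let $|b_{ij}|\le A_{ij}$ and $|a_i-a_i'|\le2h_i$. Then, for every site $o$,

$$|E_{a,b}\,x_o-E_{a',b}\,x_o|\le2E_{h,A}\,x_o,$$

where the subscripts give the field and the interactions.

For $b=A$ this is essentially the inequality of Ding, Song and Sun [11]. Appendix A gives a version of their induction that allows both signs.

**Lemma 2.2** Let $\mu\in\mathcal M(U)$, and let $w_S\ge0$ be weights, not all zero, on the nonempty subsets of $U$. Then

$$\sum_Sw_S\,\ell(S)\le\max_{S:\,w_S>0}\ \sum_Rw_R\,c^J_U(S,R).$$

**Proof:** Write $c=c_U^J(S,R)$ and $\tau=\operatorname{artanh}c$. We first show that the correlation under $\mu$ of any function of $x_S$ with any function of $x_R$ is at most $c$ in absolute value. We may assume that $S$ and $R$ are disjoint.

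Fix two values $\xi,\xi'$ of $x_S$ and two distinct values $\zeta,\zeta'$ of $x_R$. Restrict $x_R$ to $\{\zeta,\zeta'\}$ and regard it as one spin $x_o$. Its interaction with a site $j\notin S\cup R$ is at most $\sum_{i\in R}J_{ij}$ in absolute value. The conditions $x_S=\xi$ and $x_S=\xi'$ give two fields. They differ at $j$ by at most $2\sum_{i\in S}J_{ij}$, and at $o$ by at most $2\sum_{i\in S,j\in R}J_{ij}$.

Add a common field at $o$ so that the two means of $x_o$ are opposite. By Lemma 2.1 they are at most $c$ in absolute value. The added field does not affect cross ratios, so

$$\frac{\mu(\xi,\zeta)\,\mu(\xi',\zeta')}{\mu(\xi,\zeta')\,\mu(\xi',\zeta)}\le e^{4\tau}.$$

Two laws whose likelihood ratio varies by a factor of at most $e^{4\tau}$ are within total variation distance $\tanh\tau$ [22]. Hence conditional expectation from either block to the other contracts oscillations by the factor $c$. Their composition has eigenvalues at most $c^2$ on centered functions, which proves the claim.

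Now let $f$ be centered with variance one. Put $f_S=E[f\mid x_S]$ and $q=\sum_Sw_S\|f_S\|^2=\langle f,\sum_Sw_Sf_S\rangle$. Then

$$q^2\le\sum_{S,R}w_Sw_R\,c_U^J(S,R)\|f_S\|\|f_R\|\le q\max_{S:\,w_S>0}\sum_Rw_R\,c_U^J(S,R).\qquad\square$$

With two unit weights, the lemma gives $\ell(S)+\ell(R)\le1+c$. Since $1-c\ge e^{-2\tau}$, inequality (3) yields

$$t(U)\le2e^{2\tau^J_U(S,R)}\max\{t(U\setminus S),\,t(U\setminus R)\}. \tag{4}$$

**Lemma 2.3** Let $S,R$ be disjoint and $0\le\eta\le1$. Multiplying the interactions that leave $S$ by $\eta$ leaves both $\tau(S,R)$ and $c(S,R)$ at least $\eta$ times their former values. Multiplying those that leave $S$ or $R$ by $\eta$ leaves $\tau(S,R)$ at least $\eta^2$ times its former value.

This follows from an inequality of Lebowitz [23]; see Appendix B.

### 2.2. Strong clusters

Draw $x$ from the zero-field model on $U$ with interactions $A\ge0$, and fix $0<\eta<1$. Between each pair with $x_i=x_j$, independently place a *strong bond* with probability $1-e^{-2(1-\eta)A_{ij}}$ and a *weak bond* with probability $1-e^{-2\eta A_{ij}}$.

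This is the Edwards–Sokal coupling [24] with each edge split into two parallel edges. The pairs joined by at least one bond follow the random-cluster measure $\varphi^A_U$. Let $\nu^A_U$ be the law of the strong bonds alone, and let $K_v$ be the strong cluster of $v$.

The comparison inequalities and the Markov property of random-cluster measures [25, Chapter 3] give the following facts, in which $\preceq$ denotes stochastic order.

1. We have $\varphi_U^{(1-\eta)A}\preceq\nu_U^A\preceq\varphi_U^A$. The measures $\varphi_U^A$ and $\nu_U^A$ increase with $U$, with $A$, and when sites are contracted.
2. Condition on the strong clusters of some given sites, and let $S$ be their union. The spins then follow the zero-field model in which each of these clusters is contracted and the interactions leaving it are multiplied by $\eta$.
3. Under the same conditioning, the strong bonds in $U\setminus S$ dominate $\nu^A_{U\setminus S}$.

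Write $c=c^A_U$ and $\chi(S)=\sum_{o\in U}c(S,\{o\})$.

**Lemma 2.4** For every nonempty $S\subseteq U$,

$$\sum_{o\in U}E\,c(S,K_o)\le\chi(S)/\eta.$$

Suppose also that $k\ge1$ and that, under $\varphi_U^A$, a cluster of more than $k$ sites exists with probability at most $n^{-10}$. Then $P\{\chi(K_v)>2k/\eta\}\le n^{-9}$ for every $v\in U$.

**Proof:** Contract $S$ to a single spin $x_S$. By fact 1, this can only increase $E\,c(S,K_o)$. In the contracted model, fact 2 and Lemma 2.3 give

$$E[x_Sx_o\mid K_o]\ge\eta\,c(S,K_o).$$

This includes the case where $K_o$ contains $S$, when the left side is one. Taking expectations gives $c(S,\{o\})\ge\eta E\,c(S,K_o)$. Summing over $o$ proves the first claim.

For the second, let $\bar K_v$ be the cluster of $v$ formed by bonds of both kinds. In the same way,

$$E[\,|\bar K_v|\mid K_v]=\sum_oE[x_vx_o\mid K_v]\ge\eta\,\chi(K_v).$$

If this exceeds $2k$, then $P(|\bar K_v|>k\mid K_v)>1/n$. Markov's inequality finishes the proof. $\square$

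The next lemma is a sprinkling inequality of the kind used in [26, 27].

**Lemma 2.5** Let $\mathcal D$ be a decreasing event that contains the empty bond configuration. Let $d(\omega)$ be the least number of bonds that must be deleted from $\omega$ to reach $\mathcal D$. Then

$$\varphi_U^{A}(\mathcal D)\le1\big/\varphi_U^{(1-\eta)A}\big(e^{\eta d}\big).$$

**Proof:** Put $\varphi=\varphi_U^{(1-\eta)A}$ and $\hat\varphi\propto e^{\eta|\omega|}\varphi$. Since $e^{2A_{ij}}-1\ge e^\eta(e^{2(1-\eta)A_{ij}}-1)$, we have $\hat\varphi\preceq\varphi^A_U$.

Adding a bond raises $d$ by at most one, so $g=e^{\eta(d-|\omega|)}$ is decreasing. The FKG inequality for $\hat\varphi$ gives

$$\varphi^A_U(\mathcal D)\le\hat\varphi(\mathcal D)\le\frac{\hat\varphi(g1_{\mathcal D})}{\hat\varphi(g)}=\frac{\varphi(\mathcal D)}{\varphi(e^{\eta d})}.\qquad\square$$

## 3. Comparison with the zero-field ferromagnet

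**Theorem 3.1** There is a universal constant $C$ with the following property. Let $n\ge2$, $0<\varepsilon\le1$ and $B_{ij}\ge0$, and let $D$ and $T_0$ be as in Section 2. Every model (1) with $|b_{ij}|\le B_{ij}/(1+\varepsilon)$ and any real field satisfies

$$T(\mu)\le(e^DnT_0)^\kappa,\qquad\kappa=C\varepsilon^{-5}(1+D)\log^7n.$$

**Remark 1.** The only mixing information used is the single number $T_0$. Nothing is assumed about subgraphs, boundary conditions or other temperatures.

Throughout the proof, we set

$$N=\lfloor\log_2n\rfloor+1,\qquad\eta=\frac{\varepsilon}{4N+2},\qquad\Lambda=2D+\log T_0+20\log n,$$

$$r=\lceil\Lambda/\eta\rceil,\qquad\Delta=2r\log n,\qquad A_i=(1-\eta)^{-i}J\quad(0\le i\le2N).$$

Then $\Delta\ge2\Lambda$. Also $J\le A_i\le(1-\eta)B$, because $(1-\eta)^{2N+1}(1+\varepsilon)\ge(1-\varepsilon/2)(1+\varepsilon)\ge1$.

### 3.1. A bottleneck for the ferromagnet

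**Definition 3.1** Let $\mathcal B$ be a family of nonempty subsets of $V$, closed under taking supersets. A bond configuration *captures* $\mathcal B$ if it has a collection of at most $r$ clusters, each with at least two sites, with the following property. However the collection is divided into two parts, the union of one of the parts belongs to $\mathcal B$.

Adding bonds only enlarges and merges clusters, so capturing $\mathcal B$ is an increasing event.

**Lemma 3.1** Suppose that, under $\nu^B_V$, the bonds fail to capture $\mathcal B$ with probability at most $(n^{10}+1)e^{-\Lambda}$. Then there are $S,R\in\mathcal B$ with $\tau^B_V(S,R)<\Delta/\eta^2$.

**Proof:** Suppose that all these tensions are at least $\Delta/\eta^2$. In the coupling of Section 2.2 for $B$, let $F_+$ be the following event: some at most $r$ strong clusters, each with at least two sites and with spin $+1$, have their union in $\mathcal B$. Define $F_-$ in the same way for spin $-1$. Put

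$$\psi(x)=P(F_+\mid x),\qquad\bar\psi(x)=P(F_-\mid x)=\psi(-x).$$

Given $x$, the two events depend on disjoint sets of bonds and are independent. A capturing configuration makes at least one of them occur, so

$$E(1-\psi)(1-\bar\psi)\le(n^{10}+1)e^{-\Lambda}.$$

To bound $P(F_+\cap F_-)$, fix two $r$-tuples of sites and condition on their strong clusters. Let $S$ and $R$ be the two unions, and suppose that they are disjoint members of $\mathcal B$. By fact 2 and Lemma 2.3, the conditional probability that $x_S\equiv+1$ and $x_R\equiv-1$ is at most $\exp\{-2\eta^2\tau^B_V(S,R)\}\le e^{-2\Delta}$. Summing over the tuples gives

$$E\psi\bar\psi\le n^{2r}e^{-2\Delta}=e^{-\Delta}\le e^{-\Lambda}.$$

The two bounds add up to at most $\delta=2n^{-10}e^{-2D}/T_0$. We have $\psi(1-\psi)\le\psi\bar\psi+(1-\psi)(1-\bar\psi)$, and hence $E\psi(1-\psi)\le\delta$. By symmetry,

$$2E\psi-1=E\psi\bar\psi-E(1-\psi)(1-\bar\psi),$$

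so $|2E\psi-1|\le\delta$. It follows that $\mathrm{Var}\,\psi=E\psi(1-E\psi)-E\psi(1-\psi)\ge1/8$.

Next fix a site $v$ and the other spins. Let $\psi^+\ge\psi^-$ be the values of $\psi$ at $x_v=+1$ and $x_v=-1$. When $x_v=+1$, the site $v$ has no strong bond with probability at least $e^{-2D}$, and in that case it plays no part in $F_+$. Thus $1-\psi^+\ge e^{-2D}(1-\psi^-)$, and

$$(\psi^+-\psi^-)^2\le\psi^+(1-\psi^-)\le e^{2D}\psi^+(1-\psi^+).$$

The conditional variance of $\psi$ at $v$ is at most $P(x_v=+1\mid x_{V\setminus\{v\}})(\psi^+-\psi^-)^2$. Therefore

$$\mathcal E(\psi)\le ne^{2D}E\psi(1-\psi)\le2n^{-9}/T_0.$$

This gives $T_0\ge n^9T_0/16$, which is impossible for $n\ge2$. $\square$

### 3.2. A cluster removal scheme

**Definition 3.2** A set $U\subseteq V$ is *$(k,i)$-small* if, under $\varphi^{A_i}_U$, a cluster of more than $k$ sites exists with probability at most $n^{-10}$.

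Subsets of a $(k,i)$-small set are $(k,i)$-small.

**Theorem 3.2** Let $8r\le k\le n$ and $2\le i\le2N$. Every $(k,i)$-small set $U_0$ has a $(k/2,i-2)$-small subset $U'$ with

$$\log t(U_0)\le\log t(U')+2048\,\Delta/\eta^4.$$

**Proof:** Put

$$m=\frac k{4r}\ge2,\qquad\lambda=\frac{16\Delta}k,\qquad s=\frac{2k}{\eta^2},\qquad M=16\lambda s=\frac{512\Delta}{\eta^2}.$$

Call a cluster *big* if it has at least $m$ sites, and let $Y$ be the number of sites in big clusters. For $U\subseteq U_0$, define

$$\Phi(U)=\log\nu_U^{A_i}(e^{\lambda Y}).$$

The function $\Phi$ is increasing in $U$. Since $\lambda\le4\log n$ and $n\ge8r\ge1000$, we have $0\le\Phi\le\lambda n\le n^2$.

Let $S$ be the union of the strong clusters of some given sites of $U$, and let $Y_S$ count the sites of $S$ in big clusters. Fact 3 gives

$$e^{\Phi(U\setminus S)}\le E\big[e^{\lambda(Y-Y_S)}\,\big|\,\text{these clusters}\big]. \tag{5}$$

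Starting from $U=U_0$, we repeat the following steps until $U$ is $(k/2,i-2)$-small. Here $\log_+u=\log\max\{u,1\}$.

1. **Thinning.** If $\Phi(U)\ge M$, remove a nonempty set $S$ such that
$$\log t(U)\le\log t(U\setminus S)+8\lambda s\,[\log_+\Phi(U)-\log_+\Phi(U\setminus S)]. \tag{6}$$

2. **Splitting.** If $\Phi(U)<M$, remove a set $S$ such that
$$\Phi(U\setminus S)\le\Phi(U)-\Delta,\qquad\log t(U)\le\log t(U\setminus S)+3\Delta/\eta^2. \tag{7}$$

Suppose for now that these sets exist. The scheme stops, since every step removes a site and the empty set is small. The thinning costs telescope to at most $16\lambda s\log n\le512\Delta/\eta^3$. There are at most $M/\Delta=512/\eta^2$ splitting steps, with total cost at most $1536\Delta/\eta^4$. This gives the theorem. It remains to find the sets.

*Existence of the thinning step.* Write $\Phi=\Phi(U)$ and

$$\gamma(S)=1-e^{\Phi(U\setminus S)-\Phi}\in[0,1].$$

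Apply (5) to $S=K_o$ and sum over $o\in U$. Since $\lambda m=8\log n\ge1$,

$$\sum_oE\gamma(K_o)\ge(1-e^{-\lambda m})\,e^{-\Phi}E[Ye^{\lambda Y}]\ge\frac{\Phi}{2\lambda}. \tag{8}$$

The last inequality holds because $\log Ee^{\lambda Y}$ is convex in $\lambda$ and vanishes at zero.

Use the function $\chi$ of Lemma 2.4 with $A=A_i$. Set $w_S=\sum_oP(K_o=S)$ if $\chi(S)\le2k/\eta$, and $w_S=0$ otherwise. By Lemma 2.4, the discarded sets have total weight at most $n^{-8}$. The same lemma and $J\le A_i$ give

$$\sum_Rw_R\,c^J_U(S,R)\le s\qquad\text{whenever }w_S>0.$$

Take any $\mu\in\mathcal M(U)$ and any nonconstant $f$. Lemma 2.2 gives $\sum_Sw_S\ell(S)\le s$. In particular, the sets with $\ell(S)>1/2$ have total weight at most $2s$. By (8) and $\Phi\ge16\lambda s$,

$$\sum_{S:\,\ell(S)\le1/2}w_S\gamma(S)\ge\frac\Phi{2\lambda}-1-2s\ge\frac\Phi{4\lambda}.$$

Hence some nonempty $S$ satisfies both $\ell(S)\le1/2$ and $\ell(S)\le4\lambda s\,\gamma(S)/\Phi$. By (3),

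$$\frac{\mathrm{Var}f}{\mathcal E(f)}\le t(U\setminus S)\exp\{8\lambda s\,\gamma(S)/\Phi\}.$$

There are finitely many sets $S$. The one that maximizes the right side therefore gives a bound for all $\mu$ and $f$, and so for $t(U)$.

Finally, $\gamma(S)\le\min\{1,\Phi-\Phi(U\setminus S)\}$ and $\Phi\ge2$. Thus $\gamma(S)/\Phi\le\log_+\Phi-\log_+\Phi(U\setminus S)$, which proves (6).

*Existence of the splitting step.* Let

$$\mathcal B=\{S\subseteq V:\ \Phi(U\setminus S)\le\Phi(U)-\Delta\}.$$

This family is closed under taking supersets, and each of its members meets $U$. We show that it is captured with very high probability.

Consider the decreasing event $\mathcal D=\{Y<k/4\}$. Deleting fewer than $r$ bonds from a cluster of more than $k/2$ sites leaves at most $r$ pieces. The pieces that are not big contain at most $rm=k/4$ sites in all. A configuration with such a cluster therefore has $d\ge r$ in Lemma 2.5.

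Since $U$ is not $(k/2,i-2)$-small, such configurations have probability greater than $n^{-10}$ under $\varphi_U^{A_{i-2}}$. Fact 1 and Lemma 2.5 give

$$\nu_U^{A_i}(\mathcal D)\le\varphi_U^{A_{i-1}}(\mathcal D)\le n^{10}e^{-\eta r}\le n^{10}e^{-\Lambda}. \tag{9}$$

Now fix an $r$-tuple of sites of $U$, and let $S$ be the union of their strong clusters. By (5),

$$E\exp\{\lambda Y_S+\Phi(U\setminus S)-\Phi(U)\}\le1.$$

As $\lambda k/8=2\Delta$, the probability that $Y_S\ge k/8$ and $S\notin\mathcal B$ is at most $e^{-\Delta}$. Sum over the tuples. Except with probability $n^re^{-\Delta}\le e^{-\Lambda}$, every union of at most $r$ big clusters that has at least $k/8$ sites belongs to $\mathcal B$.

Outside $\mathcal D$, there is a collection of at most $r$ big clusters with at least $k/4$ sites in all. Take any $r$ big clusters, or all of them if there are fewer. However this collection is divided in two, one part has at least $k/8$ sites.

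Together with (9), this shows that under $\nu_U^{A_i}$ the bonds fail to capture $\mathcal B$ with probability at most $(n^{10}+1)e^{-\Lambda}$. The same bound holds under $\nu_V^B$, because

$$\nu_U^{A_i}\preceq\varphi_U^{A_i}\preceq\varphi_V^{(1-\eta)B}\preceq\nu_V^B.$$

Lemma 3.1 now provides $S,R\in\mathcal B$ with $\tau_V^B(S,R)<\Delta/\eta^2$. The sets $S\cap U$ and $R\cap U$ also belong to $\mathcal B$, and

$$\tau^J_U(S\cap U,R\cap U)\le\tau^B_V(S,R)<\Delta/\eta^2.$$

By (4), one of these two sets satisfies (7). $\square$

### 3.3. Proof of Theorem 3.1

The set $V$ is $(n,2N)$-small. Apply Theorem 3.2 repeatedly for as long as $k\ge8r$. After at most $N$ applications, we reach a $(k,i)$-small set $U$ with $k<8r$ and $i\ge0$, and

$$\log t(V)\le\log t(U)+2048\,N\Delta/\eta^4. \tag{10}$$

Put $\chi_0=8r+1$. Spin correlations in a zero-field ferromagnet are connection probabilities in its random-cluster measure. Hence, for all $v\in W\subseteq U$,

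$$\sum_{o\in W}c^J_W(\{v\},\{o\})\le k+n\cdot n^{-10}\le\chi_0.$$

Lemma 2.2, with unit weights on single sites, gives a site $v\in W$ with $\ell(\{v\})\le\chi_0/|W|$. If $|W|\ge2\chi_0$, then (3) yields

$$\log t(W)\le\max_{v\in W}\log t(W\setminus\{v\})+2\chi_0/|W|.$$

Iterate this until fewer than $2\chi_0$ sites remain, and then use (2). We obtain

$$\log t(U)\le2\chi_0(\log n+D). \tag{11}$$

We have $N=O(\log n)$, $\eta^{-1}=O(\varepsilon^{-1}\log n)$ and $r\le2\Lambda/\eta$. So (10) and (11) give

$$\log t(V)=O\big(\varepsilon^{-5}(1+D)\,\Lambda\log^7n\big).$$

Since $\Lambda\le20\log(e^DnT_0)$, the theorem follows. $\square$

## 4. Simulation of spatial autologistic models

### 4.1. Mixing and perfect sampling

For an attractive model, one with $b\ge0$, let $\Theta(\mu)$ be the expected coalescence time of the monotonically coupled Gibbs samplers started from all $+1$ and from all $-1$. Up to a constant factor, this is the expected number of sweeps used by coupling from the past [4]. Let $\Theta_0$ be its value for $a=0$ and $b=B$.

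**Corollary 4.1** Let $\mu$ satisfy the assumptions of Theorem 3.1. After enlarging the constant $C$, the following hold.

1. For $0<\delta<1$, the Gibbs sampler from any initial state is within total variation distance $\delta$ of $\mu$ at time $(e^DnT_0)^\kappa\log(2/\delta)$.
2. If $\mu$ is attractive, then $\Theta(\mu)\le(6e^Dn\Theta_0)^\kappa$.

**Proof:** By time $\log(2n/\delta)$, every site has been updated with probability at least $1-\delta/2$. Condition on any sequence of update sites for which this happens.

Let $\pi=\prod_i\pi_i$ be the product measure with field $a$. The last update of site $i$ produces the value $x_i$ with conditional probability at most $e^{2D}\pi_i(x_i)$. Also $\mu\ge e^{-Dn}\pi$. So the current law has density at most $e^{3Dn}$ with respect to $\mu$. A further time $T(\mu)\{3Dn/2+\log(1/\delta)\}$ brings this law within $\delta/2$ of $\mu$. Theorem 3.1 now gives part 1.

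For part 2, let $t_1$ be the time in part 1 with $\delta=1/(4n)$. By monotonicity, the two chains disagree at a given site at time $t_1$ with probability at most $2\delta$. They have therefore coalesced with probability at least $1/2$, and $\Theta(\mu)\le2t_1$.

For the zero-field model, the worst-case distance from equilibrium at time $4\Theta_0$ is at most $1/4$, by Markov's inequality. It is also at least $\frac12e^{-4\Theta_0/T_0}$. Hence $T_0\le6\Theta_0$. $\square$

Part 2 is the form in which we establish the observation of [5]. It bounds the cost of generating the auxiliary variables of [2, 3] throughout the region $0\le b\le B/(1+\varepsilon)$, whatever the field.

**Remark 2.** Conditioning on observed spins, or on independent noisy measurements of single spins, only changes the field and removes sites. The bounds therefore apply to the missing data and image restoration problems for every data set. Closure under conditioning also allows the reduction from counting to sampling [28]. Given an upper bound on $T_0$, one can estimate $Z(a,b)$ to relative error $\delta$, with probability $3/4$, in time polynomial in $(e^DnT_0)^\kappa/\delta$.

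### 4.2. The mixing threshold

Call a bound *quasi-polynomial* if it has the form $\exp\{(\log n)^{O(1)}\}$.

**Corollary 4.2** Consider any family of graphs of bounded degree. Let $\beta_0$ be the supremum of those $\beta$ for which the zero-field model with all edge interactions equal to $\beta$ has quasi-polynomial relaxation time. Let $\beta_*$ be the supremum of those $\beta$ for which this holds uniformly over all fields and all edge interactions in $[-\beta,\beta]$. Then $\beta_*=\beta_0$. The same is true with $\exp\{n^{\alpha+o(1)}\}$ in place of a quasi-polynomial, for any fixed $\alpha\ge0$.

**Proof:** Clearly $\beta_*\le\beta_0$. If $0<\beta<\beta_0$, choose $\beta'>\beta$ at which the zero-field bound holds. Apply Theorem 3.1 with $B=\beta'$ on every edge and $\varepsilon=\min\{1,\beta'/\beta-1\}$. $\square$

The zero-field model is not literally the slowest. Take a path of three sites with both interactions equal to $\beta$. At zero field the means of the spins evolve linearly, and the monotone coupling gives

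$$T=\big\{1-\sqrt{\tanh\beta\,\tanh2\beta}\big\}^{-1}\sim e^{2\beta}\qquad(\beta\to\infty).$$

Now apply the field $(\beta/3,-2\beta/3,\beta/3)$. The probability of the all-plus state tends to $1/2$, and each of its three neighbors has relative weight $e^{-8\beta/3}$. Testing with the indicator of this state shows that $T$ is at least a constant multiple of $e^{8\beta/3}$. So for site-dependent fields, no inequality $T(\mu)\le CT_0$ with a universal $C$ is possible, even with a fixed $\varepsilon<1/3$.

## 5. Conclusion

We have shown that the relaxation time of one zero-field ferromagnet controls the simulation of all autologistic models with interactions smaller by a factor $1+\varepsilon$, on any graph. For bounded $D$ and fixed $\varepsilon$, the loss is a polylogarithmic exponent. On a family of bounded degree, fields and frustration cannot lower the threshold for quasi-polynomial mixing.

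Two losses remain. We have not proved a comparison at $\varepsilon=0$, so the theorem gives no useful bound exactly at a critical point. We also do not know whether $\kappa$ can be taken independent of $n$. Where the susceptibility is bounded, the estimates of [12] for ferromagnets are sharper than ours. For a constant field, as in [5], we leave open whether the relaxation time is exactly maximal at zero field.

## Appendix

**A. Proof of Lemma 2.1.** By the Griffiths inequality, we may take $h_i=|a_i-a_i'|/2$. We use induction on the number of sites and, for a fixed number of sites, on the size of the support of $h$. The case $h=0$ is trivial.

Choose $v$ with $h_v>0$, and assume without loss of generality that $a_v>a_v'$. Let $h'$ equal $h$ except that $h'_v=0$. Write $\mu,\mu'$ for the two models, and $\mu_u,\mu_u'$ for the models obtained by replacing their fields at $v$ by $u$.

There are numbers $p,p'$ such that $x_v$ has mean $\tanh(p+u)$ under $\mu_u$ and $\tanh(p'+u)$ under $\mu_u'$. Define $p_0$ by $E_{h',A}\,x_v=\tanh p_0$. The induction hypothesis at the site $v$, with $u=-(p+p')/2$, gives

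$$|p-p'|\le2p_0.$$

We next find $u$ and $\alpha\in(0,1)$ such that

$$\mu=\alpha\,\mu(\cdot\mid x_v=+1)+(1-\alpha)\mu_u,\qquad\mu'=\alpha\,\mu'(\cdot\mid x_v=-1)+(1-\alpha)\mu_u'. \tag{12}$$

It suffices to match the marginals at $v$, which requires

$$1-\alpha=\frac{1+e^{2(p+u)}}{1+e^{2(p+a_v)}}=\frac{1+e^{-2(p'+u)}}{1+e^{-2(p'+a_v')}}.$$

As $u$ runs from $a_v'$ to $a_v$, the first ratio increases to one and the second decreases from one. So a solution exists.

Put $\bar a=(a_v+a_v')/2$, $H=e^{2h_v}$ and $y=e^{2(u-\bar a)}$. The two equations become

$$(1-\alpha)H-\alpha e^{-2(p+\bar a)}=y,\qquad(1-\alpha)H-\alpha e^{2(p'+\bar a)}=1/y.$$

Average them, and use the inequality of arithmetic and geometric means twice. This gives

$$1\le(1-\alpha)H-\alpha e^{-(p-p')}\le(1-\alpha)H-\alpha e^{-2p_0},$$

so that

$$\alpha\le\alpha_0:=\frac{H-1}{H+e^{-2p_0}}.$$

Matching the marginal at $v$ in the ferromagnet shows that

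$$E_{h,A}\,x_o=\alpha_0m_1+(1-\alpha_0)m_0,\qquad m_1=E_{h',A}[x_o\mid x_v=+1],\quad m_0=E_{h',A}\,x_o.$$

Here $m_1\ge m_0$ by the FKG inequality.

By induction, the means of $x_o$ under $\mu_u$ and $\mu_u'$ differ by at most $2m_0$. The two conditioned measures in (12) are models on one site fewer, whose fields differ at $j$ by at most $2(h_j+A_{vj})$. By induction their means differ by at most $2m_1$, and this is immediate if $o=v$. Therefore

$$|E_\mu x_o-E_{\mu'}x_o|\le2\{\alpha m_1+(1-\alpha)m_0\}\le2E_{h,A}\,x_o.\qquad\square$$

**B. Proof of Lemma 2.3.** We first recall the argument of Lebowitz [23]. For interactions $A\ge0$ and fields $g,h\ge0$, it gives

$$\mathrm{Cov}_{g+h}(x_i,x_j)\le\mathrm{Cov}_{g-h}(x_i,x_j). \tag{13}$$

Take independent samples $x,x'$ with these two fields. Put $y=(x+x')/2$, $z=(x-x')/2$ and $Q=\{i:z_i\ne0\}$. Given $Q$, the vectors $z_Q$ and $y_{Q^c}$ are independent ferromagnets with interactions $2A$ and fields $2h$ and $2g$, respectively.

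The probability of $Q$ is proportional to the product of their normalizing constants. Each constant is log-supermodular as a function of its set of sites, by the Griffiths inequalities. The same inequalities show that $E[z_j\mid Q]$ is increasing in $Q$ and that $E[y_i\mid Q]$ is decreasing. The FKG inequality now gives $\mathrm{Cov}(y_i,z_j)\le0$, which is (13).

Multiply the interactions leaving $S$ by $u\ge0$ and those leaving $R$ by $v\ge0$, so that those between $S$ and $R$ are multiplied by $uv$. On $U\setminus(S\cup R)$, put $g_j=\sum_{i\in S}A_{ij}$ and $h_j=\sum_{i\in R}A_{ij}$. Let $F$ be the logarithm of the normalizing constant on this set, as a function of the field. The tension is then

$$\tau(u,v)=uv\sum_{i\in S,\,j\in R}A_{ij}+\tfrac12\{F(ug+vh)-F(ug-vh)\}.$$

By (13), it is concave in $u$. It vanishes at $u=0$ because $F$ is even. The same statements hold for $v$. Thus

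$$\tau(\eta,1)\ge\eta\,\tau(1,1),\qquad\tau(\eta,\eta)\ge\eta^2\tau(1,1).$$

Giving the interactions between $S$ and $R$ the factor $\eta$ rather than $\eta^2$ only increases the tension. The statement about $c$ follows from $\tanh(\eta\tau)\ge\eta\tanh\tau$. $\square$
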